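# A SHORT PROOF OF THE RELAXATION THEOREM FOR A RITZ PAIR OF THE INEXACT ARNOLDI METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Simoncini's theorem on the unrestarted Arnoldi method with inexact matrix-vector products. It bounds the gap between the true and the computed residual of a Ritz pair. The error in a product may grow like the reciprocal of the preceding residual norm, provided that the preceding Ritz pair satisfies a residual condition and a separation condition. The original proof rests on Stewart's invariant subspace theorem, and hence on the solution of a Riccati equation. We give a short, self-contained proof with the same constants and no additional hypotheses. Apart from elementary norm inequalities, it uses only the fact that the powers of a matrix with spectral radius less than one tend to zero.

## 1. Introduction.

We are concerned with the Arnoldi approximation of an eigenpair of a matrix $A\in\mathbb C^{n\times n}$, not necessarily Hermitian, when the $k$th product with $A$ returns

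$$Av_k+f_k$$

with an error $f_k$ whose norm can be controlled. A typical source of such errors is the iterative solution of the linear systems in a shift-and-invert scheme.

Bouras and Frayssé [1] observed that $\|f_k\|$ can often be allowed to increase as the iteration converges. Simoncini [7, Theorem 3.1] explained this by proving that, under two conditions on the Ritz pair of step $k-1$, an error inversely proportional to its residual norm keeps the final true and computed residuals within a given distance. Relaxation for implicitly restarted methods was subsequently studied in [4, 11].

The difficulty lies in bounding the components of an eigenvector of the projected matrix. In [7] the bound is deduced from Stewart's theorem [9, Theorem V.2.1], which constructs the eigenvector by solving a Riccati equation through a fixed point iteration; see [8], and [5] for a historical account. A quick alternative bound, due to van den Eshof and reported in [7, (2.13)], involves a different separation quantity and so does not directly give the theorem. The work closest to ours in method is that of Struski, Tabor, and Zgliczyński [10, Theorem 4.3]. They derive the eigenvector case of Stewart's theorem from a theory of invariant cones, by splitting the space into two spectral subspaces, locating each in a cone, and counting dimensions.

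Our aim is to prove Simoncini's theorem without either construction. The theorem already supplies the eigenvector, and its separation condition already excludes all other eigenvalues from a certain disk. It is therefore enough to show that this disk meets the spectrum. We do so with an explicit function that cannot decrease along a scaled inverse iteration, whereas the iterates would tend to zero if the disk contained no eigenvalue. The eigenvector bound then takes one line.

Section 2 contains this argument, and section 3 deduces the theorem. Section 4 treats harmonic Ritz and Lanczos approximations. In section 5 we compare the proof with earlier ones and comment on the hypotheses.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector, and $\Lambda(H)$ is the spectrum of $H$. The vector in an eigenpair has unit norm. All operations other than the products with $A$ are exact.

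## 2. A bound for the eigenvector.

### 2.1. Notation.

Let $H\in\mathbb C^{m\times m}$, $m\ge2$, and let $x\in\mathbb C^m$ be a unit vector. Set

$$\mu=x^*Hx,\qquad M=H-\mu I,\qquad P=I-xx^*,$$

and define the right residual norm, the left residual norm, and the separation by

$$\gamma=\|Mx\|,\qquad \eta=\|M^*x\|,\qquad \delta=\min_{w\perp x,\ \|w\|=1}\|PMw\|.$$

Equivalently, $\delta=\sigma_{\min}(Y^*HY-\mu I)$ for any unitary matrix $[x,Y]$. Writing $y=(x^*y)x+Py$ and using $x^*Mx=0$, we obtain, for every $y\in\mathbb C^m$,

$$|x^*My|\le\eta\|Py\|,\qquad \|PMy\|\ge\delta\|Py\|-\gamma|x^*y|. \tag{2.1}$$

### 2.2. Eigenpairs near the Rayleigh quotient.

The following statement is essentially a part of Stewart's theorem. Our contribution is its proof.

**Proposition 2.1.** *Assume that $\delta>0$ and that $t:=2\gamma\eta/\delta\le\delta/2$. Then*

(i) *$H$ has an eigenvalue in the disk $|z-\mu|\le t$;*

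(ii) *every eigenpair $(\theta,u)$ of $H$ with $\theta$ in this disk satisfies $\|Pu\|\le2\gamma/\delta$.*

*Proof.* (i) Let $q(y)=\delta|x^*y|-2\eta\|Py\|$. By (2.1), and since $2\gamma\eta=t\delta$ and $\delta\ge2t$,

$$q(My)\le 2\gamma\eta\,|x^*y|-\delta\eta\,\|Py\|\le t\,q(y)\qquad\text{for all }y. \tag{2.2}$$

Suppose that all eigenvalues of $M$ have modulus greater than $t$. Then $N=tM^{-1}$ exists and has spectral radius less than one, so $N^jx\to0$. But (2.2) gives $q(y)\le t\,q(M^{-1}y)=q(Ny)$ for all $y$. Hence

$$0<\delta=q(x)\le q(N^jx)\to0,$$

a contradiction.

(ii) The second inequality in (2.1) gives

$$\delta\|Pu\|-\gamma\le\|PMu\|=|\theta-\mu|\,\|Pu\|\le\tfrac12\delta\|Pu\|.\qquad\square$$

## 3. Inexact Arnoldi method.

After $m$ steps, the inexact method has produced orthonormal vectors $v_1,\dots,v_{m+1}$ and an upper Hessenberg matrix $H_m=(h_{i,j})$ with

$$AV_m+F_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^*, \tag{3.1}$$

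where $V_m=[v_1,\dots,v_m]$ and $F_m=[f_1,\dots,f_m]$. Fix an eigenpair $(\theta,u)$ of $H_m$. Its computed residual is $r_m=h_{m+1,m}v_{m+1}e_m^*u$, and multiplication of (3.1) by $u$ shows that

$$(AV_mu-\theta V_mu)-r_m=-\sum_{k=1}^m f_k\,(e_k^*u). \tag{3.2}$$

For $2\le k\le m$, let $(\theta^{(k-1)},u^{(k-1)})$ be an eigenpair of the leading principal submatrix $H_{k-1}$. Let $x\in\mathbb C^m$ be $u^{(k-1)}$ extended by zeros, and let $[x,Y]$ be unitary. As in [7], we associate with this pair the quantities

$$r_{k-1}=h_{k,k-1}v_k\,e_{k-1}^*u^{(k-1)},\qquad s_m^*=x^*H_m-\theta^{(k-1)}x^*,$$

$$\delta_{m,k-1}=\sigma_{\min}(Y^*H_mY-\theta^{(k-1)}I).$$

The residual condition and the separation condition are

$$\delta_{m,k-1}>0,\qquad 4\|r_{k-1}\|\,\|s_m\|\le\delta_{m,k-1}^2, \tag{3.3}$$

$$|\theta^{(k-1)}-\theta_j|>\frac{2\|r_{k-1}\|\,\|s_m\|}{\delta_{m,k-1}}\qquad\text{for all }\theta_j\in\Lambda(H_m)\setminus\{\theta\}. \tag{3.4}$$

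Condition (3.3) is [7, (2.5)] at step $k-1$, with equality allowed; see also Remark 5.1.

**Theorem 3.1** (Simoncini [7, Theorem 3.1]). *Assume (3.1), let $(\theta,u)$ be an eigenpair of $H_m$, and let $\varepsilon>0$. Suppose that for each $k=1,\dots,m$ at least one of the following holds:*

(a) *$\|f_k\|\le\varepsilon/m$;*

(b) *$k>1$, and some eigenpair of $H_{k-1}$ satisfies (3.3), (3.4), and*

$$\|f_k\|\,\|r_{k-1}\|\le\frac{\delta_{m,k-1}}{2m}\,\varepsilon. \tag{3.5}$$

*Then $\|(AV_mu-\theta V_mu)-r_m\|\le\varepsilon$.*

*Proof.* By (3.2), it suffices to show that $\|f_k\|\,|e_k^*u|\le\varepsilon/m$ for each $k$. This is clear in case (a). In case (b), the Hessenberg form gives

$$H_mx=\theta^{(k-1)}x+h_{k,k-1}\,(e_{k-1}^*u^{(k-1)})\,e_k,\qquad e_k\perp x.$$

Thus, for $H=H_m$, the quantities of section 2 are $\mu=\theta^{(k-1)}$, $\gamma=\|r_{k-1}\|$, $\eta=\|s_m\|$, and $\delta=\delta_{m,k-1}$, and (3.3) is the hypothesis of Proposition 2.1. By part (i), the disk $|z-\mu|\le t$ contains an eigenvalue of $H_m$. By (3.4), that eigenvalue is $\theta$. Part (ii) now yields

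$$|e_k^*u|=|e_k^*Pu|\le\|Pu\|\le\frac{2\|r_{k-1}\|}{\delta_{m,k-1}},$$

and (3.5) completes the proof. $\square$

In [7], $\theta$ is also assumed to be simple and the residual condition is strict. Neither restriction was needed above.

## 4. Harmonic Ritz and Lanczos approximations.

The same proof covers the variants considered in [7, sections 5 and 6]. For nonsingular $H_j$, harmonic Ritz vectors are obtained from the unit eigenvectors $u^{(j)}$ of

$$\widetilde H_j=H_j+|h_{j+1,j}|^2(H_j^*)^{-1}e_je_j^*.$$

The associated approximate eigenvalue and computed residual are

$$\rho^{(j)}=(u^{(j)})^*H_ju^{(j)},\qquad r_j=V_{j+1}\begin{bmatrix}H_ju^{(j)}-\rho^{(j)}u^{(j)}\\ h_{j+1,j}\,e_j^*u^{(j)}\end{bmatrix}.$$

Let $(\theta,u)$, with $u=u^{(m)}$, be an eigenpair of $\widetilde H_m$. By (3.1), the gap $(AV_mu-\rho^{(m)}V_mu)-r_m$ again equals $-F_mu$. If $x$ is $u^{(k-1)}$ extended by zeros, then $e_m^*x=0$, so that $\widetilde H_mx=H_mx$. For $H=\widetilde H_m$ we therefore have $\mu=\rho^{(k-1)}$ and $\gamma=\|r_{k-1}\|$.

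Now read $\widetilde H_m$ for $H_m$ and $\rho^{(k-1)}$ for $\theta^{(k-1)}$ in the definitions of $s_m$ and $\delta_{m,k-1}$ and in (3.4). If each $k$ satisfies (a), or satisfies (b) with an eigenvector of $\widetilde H_{k-1}$, the proof of Theorem 3.1 shows that the gap has norm at most $\varepsilon$.

As for the Lanczos method, the proof in section 3 uses $\|v_k\|=1$ but never the orthogonality of the basis. Theorem 3.1 thus holds for any relation (3.1) with an upper Hessenberg matrix and unit basis vectors. This includes each of the two inexact Lanczos recurrences, once it is written with that normalization.

## 5. Further comments.

For a single vector, the route taken in [7] amounts to solving

$$(Y^*HY-\mu I)\,p=(x^*HYp)\,p-Y^*Hx.$$

One shows that successive approximations stay bounded and converge, forms the eigenvector $x+Yp$, estimates its eigenvalue, and uses simplicity to identify its direction with that of $u$. In our proof no nonlinear equation is solved, and the estimate is made on $u$ itself.

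The idea of locating eigenvalues by iterating a cone belongs to earlier work. The set $\{y:q(y)\ge0\}$ is a cone of the kind used in [10], and the block estimates (2.1) are those behind [10, Theorem 2.10]. The economy comes from (2.2), which holds on the whole space and expresses both the invariance of the cone and the growth rate. It can be applied to the single orbit of $x$. The second cone, the spectral gap, the decomposition into spectral subspaces, and the dimension count of [10] then become unnecessary.

The function $q$ plays the role of a Chetaev function in the theory of instability [2]. Part (ii) of Proposition 2.1 is the familiar block-row argument for $\sin\theta$ bounds; see [3, 6] for the Hermitian case.

The longer arguments of [9, 10] give more than Theorem 3.1 requires, namely uniqueness statements and invariant subspaces of higher dimension. We do not reprove the subspace bound [7, Proposition 2.5].

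**Remark 5.1.** In the text of [7] available to us, the display numbered (3.3) has $\delta_{m,k-1}$ in place of $\delta_{m,k-1}^2$, although the proof there invokes [7, (2.5)], which has the square. The square is necessary, as the following example shows. Let $m=4$, $c=100$, and

$$H=\begin{bmatrix}0&0&-c&c\\ c^{-1}&c^4&-c^4&1\\ 0&c^4&-c^4&0\\ 0&0&1&0\end{bmatrix}.$$

Each of the four roots $z$ of $z^4=c^4$ is an eigenvalue, with eigenvector $(c(z^{-1}-1),\,z+z^{-2},\,z,\,1)^T$. For $z=c$ the second entry is the largest in modulus, so the unit eigenvector $u$ has $|e_2^*u|\ge1/2$.

For $x=e_1$ we have $\mu=0$, $\gamma=1/c$, and $\eta=c\sqrt2$. The inverse of the trailing $3\times3$ block has rows $(0,c^{-4},1)$, $(0,0,1)$, $(1,-1,0)$. Its absolute row and column sums are at most $2$, so $\delta\ge1/2$. Hence $2\gamma\eta/\delta\le4\sqrt2<c$ and $\delta/\gamma\ge50$.

Now take $H_4=H/12$ and $\theta=c/12$. At $k=2$, condition (3.4) holds, and so does the unsquared condition $4\|r_1\|\,\|s_4\|<\delta_{4,1}$. Choose $f_1=f_3=f_4=0$ and $f_2$ with equality in (3.5). These data satisfy (3.1) with $n=5$, $v_j=e_j$, and $h_{5,4}=1$, if that relation is used to define the first four columns of $A$. The residual gap has norm $\|f_2\|\,|e_2^*u|\ge50\varepsilon/16>\varepsilon$.
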